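# Exact Limit Laws for Posterior Sampling with Long-Term Average Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic distribution of the constraint violation of posterior sampling in an ergodic constrained Markov decision process (CMDP). Existing guarantees are Bayesian upper bounds that add an estimation error to the noise of the trajectory. We show that these two terms are negatively correlated, by exactly the amount needed to remove the estimation error from the law of their sum. Fix any nondegenerate CMDP, and let an epoch starting at time $t$ last about $t^\alpha$ steps, where $0<\alpha<1$. Then the rescaled cumulative costs converge to the same Brownian motion as under the optimal stationary policy with known transitions. For $\alpha\le 1/2$ the expected violations also agree, with the exact constant, and the threshold $1/2$ is sharp. With the doubling epochs of CMDP-PSRL the cancellation fails. The transition part of the covariance is then multiplied by a factor that oscillates between $4\sqrt2-3$ and $3$, according to a formula that is the same for every CMDP.

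## 1 Introduction

Consider a server that picks a processing speed in every time slot. Running fast shortens its queue but uses more energy, and the operator allows $C$ units of energy per slot on average. Even when the arrival statistics are known, the optimal stationary policy meets this allowance only in the long run. After $T$ slots it is over or under budget by a random amount of order $\sqrt T$. Now suppose that the server must learn the statistics while it runs. How much larger is its overdraft?

Agarwal et al. [2022a] study such problems with CMDP-PSRL. This algorithm draws a model from a Dirichlet posterior, solves the constrained linear program of that model, and follows the solution until some visit count doubles. They state a bound of $\tilde O(T_MS\sqrt{AT})$ on the violation, for $S$ states, $A$ actions and worst-case hitting time $T_M$. Their argument bounds the model error and the trajectory noise separately, and they remark that the optimal policy would itself incur some violation. We ask how much of the violation is caused by learning.

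The answer depends on how often the posterior is sampled.

1. **With polynomially many draws, learning contributes nothing in distribution.** The whole path of cumulative costs has the same limit as under the optimal stationary policy, although the accumulated model error is itself of order $\sqrt T$ (Theorem 1).
2. **With about $\sqrt T$ draws or more, learning contributes nothing in expectation.** The expected violation of a binding constraint $k$ is $\sqrt{\Sigma_{kk}T/2\pi}+o(\sqrt T)$, where $\Sigma_{kk}\le T_M$ is the variance of the optimal policy (Theorem 1). No smaller power of $T$ suffices (Theorem 3).
3. **With doubling epochs, learning has a universal price.** It multiplies the variance due to transitions by an explicit factor between $4\sqrt2-3\approx2.66$ and $3$ (Theorem 2).

All results hold for a fixed true model, with no averaging over a prior. To our knowledge, they are the first limit laws for the constraint violation of posterior sampling in a CMDP.

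## 2 Related Work

For posterior sampling with average constraints, the strongest guarantee we know is the Bayesian bound $O(DS\sqrt{AT\log(AT)})$ of Provodin et al. [2024], for communicating CMDPs of diameter $D$. They use the epoch rule of Ouyang et al. [2017], which Theorem 1 covers. Their bound is finite-time. Our result is asymptotic and assumes ergodicity, but it is frequentist and exact, and has no factor $S\sqrt{A\log T}$. Osband and Van Roy [2016] pointed out that the usual Bayesian argument does not apply when epoch lengths depend on the draw.

Other algorithms control the violation by tightening the constraints or feeding past costs back into the plan [Agarwal et al., 2022b; Chen et al., 2022; Kalagarla et al., 2023; Jiang and Ye, 2024; Yu et al., 2026]. Some of them violate less than the optimal stationary policy. We study posterior sampling without either device.

Central limit theorems for controlled chains go back to Mandl [1974]; see also Altman and Zeitouni [1994]. In an unconstrained problem with a unique optimal policy, small model errors do not change the policy. A binding constraint makes the policy depend on the error to first order, and this is the effect we analyze. Zhu et al. [2019] obtain the limit law of the estimated optimal value of a CMDP. Fan and Glynn [2022] and Han [2026] prove limit theorems for Thompson sampling in unconstrained bandits. Abe et al. [2026] compute the exact $\sqrt T$ coefficient of its cumulative duality gap in matrix games. That gap is a sum of nonnegative errors, so nothing cancels.

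Several of our tools come from elsewhere. The transform $\mathsf W_z-\int_0^z\mathsf W_s\,ds/s$ of a Brownian motion is again a Brownian motion [Jeulin and Yor, 1990], and its discrete analogue is the recursive residual [Brown et al., 1975]. The same integral appears in adaptive clinical trials [Hu and Zhang, 2004]. Inverse moments of posterior probabilities were used by Agrawal and Goyal [2013], and in product form by Wang and Chen [2018]. Our lower bound uses an underestimated action, the mechanism behind the heavy regret tails of Fan and Glynn [2021].

## 3 Problem Formulation

The CMDP has $S\ge2$ states and $A$ actions. For a pair $x=(s,a)$, the row vector $P_x$ is the unknown law of the next state. The reward $r(x)\in[0,1]$, the costs $c^k(x)\in[0,1]$ and the thresholds $C_k$, $k\in[K]$, are known. Time starts at $0$, and $x_t=(s_t,a_t)$.

**Assumption 1.** $T_M=\max_{s\ne s'}\sup_\pi\mathbb E[T^\pi_{s\to s'}]$ is finite, where $T^\pi_{s\to s'}$ is the time to reach $s'$ from $s$ under the stationary policy $\pi$.

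For a transition kernel $Q$, let $\mathrm{LP}(Q)$ be the following program over probability vectors $d$ on pairs:
$$
\max_d\ d\cdot r\quad\text{s.t.}\quad \sum_a d(s',a)=\sum_x d(x)Q_x(s')\ \ \forall s',\qquad d\cdot c^k\le C_k\ \ \forall k .
$$

**Assumption 2.** $\mathrm{LP}(P)$ has a unique optimal solution $d^*$, and it is nondegenerate. That is, its support $B$ and its set $I$ of binding constraints satisfy $|B|=S+|I|$.

For fixed $P$ and costs, this holds for Lebesgue-almost every reward and threshold vector for which the program is feasible (Appendix A.3). The kernel $P$ may have zero entries.

Let $\pi^*(a|s)\propto d^*(s,a)$, $\lambda^*=d^*\cdot r$ and $d_{\min}=\min_{x\in B}d^*(x)$. Write $c=(c^k)_{k\in I}$ and $C=(C_k)_{k\in I}$. The regret, the violations and the signed violation of the binding constraints are
$$
R(T)=\sum_{t<T}\big(\lambda^*-r(x_t)\big),\qquad R^k(T)=\Big(\sum_{t<T}\big(c^k(x_t)-C_k\big)\Big)_+,\qquad X_T=\sum_{t<T}\big(c(x_t)-C\big).
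$$

Let $h:\mathcal S\to\mathbb R^I$ be a bias function of $\pi^*$ for $c$. Thus the advantage
$$
G(x)=c(x)-C+P_xh-h(s)
$$
satisfies $\sum_a\pi^*(a|s)G(s,a)=0$. Define
$$
\Sigma^{\rm a}=\sum_x d^*(x)G(x)G(x)^\top,\qquad \Sigma^{\rm p}=\sum_x d^*(x)\operatorname{Cov}_{s'\sim P_x}h(s'),\qquad \Sigma=\Sigma^{\rm a}+\Sigma^{\rm p}.
$$
The two parts come from the randomization of actions and from the transitions. Under $\pi^*$, the martingale central limit theorem shows that $(X_{\lfloor Tz\rfloor}/\sqrt T)_{z\in[0,1]}$ converges to a Brownian motion with covariance $\Sigma$. This is our benchmark.

At a unique nondegenerate optimum, all nonbasic reduced costs are positive. Hence there are multipliers $y\in(0,\infty)^I$ and $v:\mathcal S\to\mathbb R$ such that
$$
\Delta(x)=\lambda^*+y^\top(c(x)-C)+v(s)-P_xv-r(x)\tag{1}
$$
vanishes on $B$ and is positive off $B$. Put $\sigma^2=\sum_xd^*(x)\operatorname{Var}_{s'\sim P_x}v(s')$.

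## 4 The CMDP-PSRL Algorithm with Capped Epochs

Let $N_t(x)$ and $N_t(x,s')$ count the visits and transitions before time $t$. Epoch $e$ starts at time $t_e$ and has length $\ell_e=t_{e+1}-t_e$.

**Algorithm 1.** Epoch $0$ is one step of the uniform policy. In each epoch $e\ge1$:

1. Independently for each $x$, draw $\tilde P_{e,x}\sim\mathrm{Dir}\big(1+N_{t_e}(x,\cdot)\big)$.
2. If $\mathrm{LP}(\tilde P_e)$ is feasible, take an optimal vertex $\tilde d_e$ and set $\pi_e(a|s)\propto\tilde d_e(s,a)$. Otherwise let $\pi_e$ be a fallback stationary policy.
3. Follow $\pi_e$ until some pair $x$ has been played $\max(1,N_{t_e}(x))$ times in this epoch (a *doubling*), or the epoch has lasted $L_e$ steps.

Theorems 1 and 2 allow any fallback chosen from the history and the draw. Theorem 3 uses the fallback of Agarwal et al. [2022a], which drops the infeasible constraint.

| Rule | Cap $L_e$ | Remark |
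|---|---|---|
| Geometric, $\theta=1$ | $\infty$ | the original CMDP-PSRL |
| Geometric, $0<\theta<1$ | $\lceil\theta t_e\rceil$ | order $\log T$ draws |
| Polynomial, $0<\alpha<1$ | $\lceil t_e^\alpha\rceil$ | order $T^{1-\alpha}$ draws |
| Incremental | $\ell_{e-1}+1$ | the cap of Ouyang et al. and Provodin et al. |

We call the last two rules *short*, and assign $\alpha=1/2$ to the incremental rule. We write $e(t)$ for the epoch containing time $t$, and $\tau(t)=t_{e(t)}$ for its start. The number of epochs starting before $T$ is at most $m_T$. Here $m_T$ is a constant times $\log T$ for geometric rules, and a constant times $T^{1-\alpha}\log T$ for short rules (Lemma 3).

## 5 Analysis

Assumptions 1 and 2 are in force throughout. The constants in $O(\cdot)$ and $\lesssim$ are deterministic and depend only on the CMDP and the rule. Complete proofs are in Appendix A.

We begin with the sampled program. Pairs outside $B$ are rarely played, so their sampled rows may be far from the truth. Call a kernel $Q$ *accurate* if $\|Q_x-P_x\|_1\le\varepsilon$ for all $x\in B$.

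**Lemma 1.** For every sufficiently small $\varepsilon>0$ and every accurate $Q$, the program $\mathrm{LP}(Q)$ has a vertex $d_Q$ with support $B$ and binding set $I$. It satisfies $d_Q\ge\varepsilon$ on $B$ and
$$\|d_Q-d^*\|\lesssim\max_{x\in B}\|Q_x-P_x\|_1,$$
with a constant independent of $\varepsilon$. For every optimal vertex $d\ne d_Q$, some pair $x$ has $d(x)\ge\varepsilon$ and $\|Q_x-P_x\|_1>\varepsilon$.

*Proof outline.* An optimal vertex with little mass on badly sampled rows is nearly feasible and nearly optimal for $P$. It is therefore close to $d^*$, and nondegeneracy forces it to have the same basis. ∎

Call an epoch $e\ge1$ *regular* if $\tilde P_e$ is accurate and $\tilde d_e=d_{\tilde P_e}$. By Lemma 1, an accurate draw gives either a regular epoch or one that explores a poorly known pair.

We next expand the violation. Let $\bar G_e(s)=\sum_a\pi_e(a|s)G(s,a)$, and define the action and transition martingales
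$$
U_t=\sum_{u<t}\big(G(x_u)-\bar G_{e(u)}(s_u)\big),\qquad W_t=\sum_{u<t}\big(h(s_{u+1})-P_{x_u}h\big).
$$
Let $\bar P_e$ be the posterior mean at time $t_e$, and let $\mathcal H_e=\{\min_{x\in B}N_{t_e}(x)\ge t_ed_{\min}/4\}$. The noise of the draw is
$$
\xi_e=\mathbf 1_{\mathcal H_e}\sum_{x\in B}d^*(x)\,(\tilde P_{e,x}-\bar P_{e,x})h .
$$
Our approximation of $X_t$ is
$$
Y_t=U_t+W_t-\sum_{u=1}^{t-1}\Big(\frac{W_{\tau(u)}}{\tau(u)}+\xi_{e(u)}\Big).\tag{2}
$$

**Lemma 2.** For each large $T$ there are an event $\mathcal G_T$ of probability $1-O(T^{-2})$ and a random variable $b=b_T\ge\log T$ such that, on $\mathcal G_T$ and for all $t\le T$,
$$
\|N_t-td^*\|+\sum_{u<t}\|\pi_{e(u)}-\pi^*\|\lesssim b+\sqrt{t\log T},\qquad \sum_{x\notin B}N_t(x)\lesssim b,\tag{3}
$$
$$
\|X_t-Y_t\|\lesssim b\log T+\sqrt{m_T\log T}.\tag{4}
$$
Under every rule, $b/T^\delta\to0$ in probability for all $\delta>0$. Under a short rule with $\alpha\le1/2$, also $\mathbb Eb\lesssim T^{1/2-\delta}$ for some $\delta>0$.

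*Proof outline.* Few steps lie in irregular epochs. In a regular epoch the binding constraints hold with equality in the sampled model. The true excess cost per step is then $-\sum_xd^*(x)(\tilde P_{e,x}-P_x)h$, to first order. The posterior mean divides the noise observed at $x$ by approximately $t_ed^*(x)$. The weights $d^*(x)$ cancel, leaving $-W_{t_e}/t_e-\xi_e$. ∎

In the decomposition of Agarwal et al. [2022a], $U_t+W_t$ is the trajectory term (C.3), and the rest of (2) is the model term (C.2). The same martingale drives both. Unlucky transitions raise the cost, but they also make the model look more expensive, so the next policy spends less.

**Theorem 1.** Run Algorithm 1 with a short rule.

(a) Let $\mathsf X$ be a Brownian motion with covariance $\Sigma$, and let $\mathsf N$ be an independent standard normal variable. Then, in $D([0,1],\mathbb R^I)\times\mathbb R$,
$$
\Big(\big(X_{\lfloor Tz\rfloor}/\sqrt T\big)_{z\in[0,1]},\ R(T)/\sqrt T\Big)\ \Rightarrow\ \big(\mathsf X,\ -y^\top\mathsf X_1+\sigma\mathsf N\big).
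$$
For $k\notin I$, $\mathbb P(R^k(T)=0)\to1$.

(b) If $\alpha\le1/2$, then $\mathbb ER(T)=o(\sqrt T)$, $\mathbb ER^k(T)=o(\sqrt T)$ for $k\notin I$, and
$$
\lim_{T\to\infty}\frac{\mathbb ER^k(T)}{\sqrt T}=\sqrt{\frac{\Sigma_{kk}}{2\pi}}\le\sqrt{\frac{T_M}{2\pi}}\qquad(k\in I).
$$

*Proof outline.* Over short epochs the $\xi_e$ average out, so the rescaled process (2) converges to $\mathsf U_z+\mathsf W_z-\int_0^z\mathsf W_s\,ds/s$. At $z=1$ the integral has covariance $2\Sigma^{\rm p}$, and its cross-covariance with $\mathsf W_1$ is $\Sigma^{\rm p}$. The total is $\Sigma+2\Sigma^{\rm p}-2\Sigma^{\rm p}=\Sigma$. Part (b) follows from the bound on $\mathbb Eb$. ∎

The usual Brownian formulas therefore apply to the learner. If $\Sigma_{kk}>0$ and $a>0$, then
$$\mathbb P\Big(\max_{t\le T}R^k(t)>a\sqrt{\Sigma_{kk}T}\Big)\to2\,\mathbb P(\mathsf N>a),$$
and the fraction of times $t\le T$ with $R^k(t)>0$ converges to the arcsine law. Theorem 1 also shows that the Lagrangian regret $R(T)+y^\top X_T$ is asymptotically independent of the entire violation path.

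Under a geometric rule, the last few draws govern a constant fraction of the horizon and do not average out.

**Theorem 2.** Run Algorithm 1 with a geometric rule, and put
$$
\Phi_\theta(\phi)=2\phi+\frac{2(1+\theta)}{\phi}-3,\qquad F_T=\Phi_\theta\big(T/\tau(T)\big).
$$
Let $\mathsf N^{\rm a}\sim\mathcal N(0,\Sigma^{\rm a})$ and $\mathsf N^{\rm p}\sim\mathcal N(0,\Sigma^{\rm p})$ be independent of each other and of $F_T$. For every bounded continuous $g$,
$$
\mathbb E\,g\big(X_T/\sqrt T\big)-\mathbb E\,g\big(\mathsf N^{\rm a}+\sqrt{F_T}\,\mathsf N^{\rm p}\big)\to0 .
$$
Moreover $4\sqrt{1+\theta}-3\le F_T\le1+2\theta+o(1)$. For CMDP-PSRL the limiting range is $[4\sqrt2-3,\,3]$.

*Proof outline.* The contributions of successive epochs to (2) are asymptotically uncorrelated. An epoch of length $\ell$ starting at time $t$ has transition covariance $(\ell+2\ell^2/t)\Sigma^{\rm p}$. One term $\ell^2/t$ comes from the frozen estimate, and the other from the draw. Summing over a geometric grid gives $\Phi_\theta$. ∎

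## 6 Evaluation on a Two-State CMDP

We evaluate the formulas in closed form on an example that also shows Theorem 1(b) to be sharp.

The states are $0$ and $1$, and the actions are *safe* and *risky*. From state $0$, either action leads to state $1$ with probability $1/2$. From state $1$, either action returns to $0$. The reward is $1$ for risky and $0$ for safe. The cost is $0$ at $x^\circ=(0,\text{safe})$ and $1$ elsewhere. The threshold is $C_1=p/(1+p)$, where $1/2<p<1$.

Every policy has stationary state law $(2/3,1/3)$, and the constraint reads $d(x^\circ)\ge1/(1+p)$. The unique optimum meets it with equality and puts all remaining mass on the two risky pairs. Thus $|B|=3$, and both assumptions hold.

Take $p=2/3$. Then $\pi^*(\text{safe}|0)=9/10$, $h(1)-h(0)=3/5$, and $\Sigma^{\rm a}=\Sigma^{\rm p}=0.06$.

| Controller | Variance in the limit law of $X_T/\sqrt T$ |
|---|---|
| $\pi^*$, known transitions | $0.12$ |
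| Posterior sampling, any short rule | $0.12$ |
| CMDP-PSRL | between $0.219$ and $0.24$ |

With too few draws, the expected violation is dominated by rare runs in which the safe action looks unsafe.

**Theorem 3.** For every $\delta>0$ there is $p\in(1/2,1)$ such that, in this example and with the fallback that drops the constraint, the following holds for infinitely many $T$:
$$
\mathbb ER^1(T)\ge\begin{cases}T^{\alpha-\delta}&\text{under a polynomial rule,}\\ T/(\log T)^{1+\delta}&\text{under a geometric rule.}\end{cases}
$$

*Proof outline.* The first $n$ plays of $x^\circ$ all lead to state $1$ with probability $2^{-n}$. After them, at least order $p^{-n}$ draws are typically needed to see a feasible program. ∎

Thus Theorem 1(b) fails for every $\alpha>1/2$, and Theorem 2 cannot be extended to expectations. The violation bound of Agarwal et al. [2022a] also cannot be read as a bound for each fixed CMDP. Theorem 3 makes no claim about its Bayesian reading.

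## 7 Conclusion

On the $\sqrt T$ scale, posterior sampling with short epochs violates its constraints with the same law as the optimal stationary policy. About $\sqrt T$ draws extend this agreement to expectations, while doubling epochs inflate the transition variance by a universal factor. The results are pointwise in the CMDP, and the time needed to approach the limit may be long near a degenerate program. Uniform rates, and the limit laws of degenerate programs, remain open.

## Appendix A. Proofs of the Limit Laws

### A.1 Variable Definitions

We generate the transitions from independent *stacks*. For each pair $x$, an i.i.d. sequence with law $P_x$ lists its successive next states. Let $\mathcal F_t$ be the observed history up to $s_t$, excluding any draw made at time $t$. In martingale arguments, each draw is a separate step of the filtration, placed just before the next action.

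Put $Z_t^x=N_t(x,\cdot)-N_t(x)P_x$ and $Z_t=\sum_xZ^x_t$, so that $W_t=Z_th$.

For any function $f$ on pairs, define $h^f,G^f,\bar G^f_e,U^f$ as for $c$, with $d^*\cdot f$ in place of $C$. Then $\|\bar G^f_e\|\lesssim\|\pi_e-\pi^*\|$, and telescoping gives
$$
\sum_{u<t}\big(f(x_u)-d^*\!\cdot f\big)=U^f_t+Z_th^f+\sum_{u<t}\bar G^f_{e(u)}(s_u)+h^f(s_0)-h^f(s_t).\tag{5}
$$
Let $\mu_e$ and $\mu^*$ be the stationary state laws of $\pi_e$ and $\pi^*$ under $P$. The stationary mean of $f$ under $\pi_e$ is $d^*\cdot f+\mu_e\bar G_e^f$. In particular, $\|\mu_e-\mu^*\|\lesssim\|\pi_e-\pi^*\|$.

For accurate $Q$, let $\Delta_Q$ and $y_Q$ be the reduced costs and multipliers of the basis of $d_Q$. They are continuous in $Q$. Fix $\varepsilon<1$ so small that:

- Lemma 1 applies, and $y_Q>0$ for all accurate $Q$;
- in regular epochs, $|\bar G_e^f|\le d_{\min}/2$ for every indicator $f$ of a pair.

By the Dirichlet variance formula,
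$$
\mathbb E[\xi_e\mid\mathcal F_{t_e}]=0,\qquad\mathbb E\big[\|\xi_e\|^2\mid\mathcal F_{t_e}\big]\lesssim1/t_e.\tag{6}
$$

The law $\mathrm{Beta}(a,a')$ is sub-Gaussian with variance proxy $1/(4(a+a'+1))$ [Marchal and Arbel, 2017]. Combine this with Hoeffding's inequality for the stacks and a union bound. With probability $1-O(T^{-2})$, for all $x$, all $t\le T$ and all $e\ge1$ with $t_e<T$,
$$
\|Z^x_t\|\lesssim\sqrt{N_t(x)\log T},\qquad\|\tilde P_{e,x}-P_x\|_1\lesssim\sqrt{\frac{\log T}{N_{t_e}(x)+1}}.\tag{7}
$$

Choose $n_T$ of order $\log T$ so that the second bound is at most $\varepsilon$ whenever $N_{t_e}(x)\ge n_T$. A pair is *scarce* in epoch $e$ if $N_{t_e}(x)<n_T$. An epoch $e\ge1$ is *exploring* if $\pi_e(a|s)\ge\varepsilon$ for some scarce pair $(s,a)$. Let $e^\circ$ be the first epoch in which either no pair of $B$ is scarce or $t_e\ge T$. Put $t^\circ=\min(t_{e^\circ},T)$.

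We use the following consequence of the Chernoff bound.

**(T)** If each trial in an adapted sequence succeeds with conditional probability at least $\beta$, then the probability that $\lceil(2m+8\omega)/\beta\rceil$ trials take place with at most $m$ successes among them is at most $\exp(-\omega)$.

### A.2 Auxiliary Lemmas

**Lemma 3 (Epoch counts).**

1. We have $\ell_e\le t_e+SA$. Hence $t_e\lesssim2^e$, and $\tau(u)\gtrsim u$ for $u\ge1$.
2. For $n\ge2$, at most $O(\log n)$ epochs end by doubling a count that was at most $n$.
3. For fixed $H$, at most $O(\log T)$ epochs starting before $T$ have $L_e<H$.
4. At most $m_T$ epochs start before $T$.
5. Under a short rule, $L_e\lesssim t_e^\alpha$ and $t_e\lesssim e^{1/(1-\alpha)}$.

*Proof.* Parts 1 and 2 follow directly from the doubling criterion.

Under the geometric and polynomial rules, part 3 holds because the cap tends to infinity with $t_e$. Among epochs ended by the cap, at most $O(1)$ and $O(2^{j(1-\alpha)})$, respectively, start in $[2^j,2^{j+1})$. This gives part 4 for these rules.

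Under the incremental rule, the doublings divide the epochs before $T$ into $O(\log T)$ runs. Within a run the cap increases by one each epoch. A run therefore contains at most $H$ caps below $H$, and $O(\sqrt T)$ epochs. Also, $\ell_0=1$ and lengths increase by at most one, so $t_e\ge\ell_{e-1}^2/2$. Hence $L_e\lesssim\sqrt{t_e}$.

Finally, $\ell_e\lesssim t_e^\alpha$ implies $t_{e+1}^{1-\alpha}-t_e^{1-\alpha}\lesssim1$, which completes part 5. ∎

The next lemma limits how misleading the data can be. The strict inequality $\gamma>1$ is what allows the endpoint $\alpha=1/2$ in Theorem 1(b).

**Lemma 4 (Accurate draws).** Let $q_{x,n}$ be the posterior probability of $\{p:\|p-P_x\|_1\le\varepsilon\}$ given the first $n$ entries of the stack of $x$. Put $q=\prod_{x\in B}\inf_{n\ge0}q_{x,n}$. Then $\mathbb Eq^{-\gamma}<\infty$ for some $\gamma\in(1,2)$.

*Proof.* The stacks are independent, so it suffices to treat one $x$. Put $\eta=\varepsilon/4$. For $n\ge1$, let $\hat p$ be the empirical law of the first $n$ entries. The posterior density with respect to the uniform probability on the simplex is at least $\exp(-n\,\mathrm{KL}(\hat p,p))$, because this function has integral at most one.

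Consider the points
$$
p=\Big(1-\frac\eta n\Big)\big((1-\eta)P_x+\eta\hat p\big)+\frac\eta n\,p',
$$
where $p'$ ranges over the simplex. They lie within $\varepsilon$ of $P_x$ and form a set of measure $(\eta/n)^{S-1}$. By convexity they satisfy
$$\mathrm{KL}(\hat p,p)\le-\log(1-\eta/n)+(1-\eta)\mathrm{KL}(\hat p,P_x).$$
Hence
$$
q_{x,n}\ge(1-\eta)(\eta/n)^{S-1}\exp\big(-(1-\eta)n\,\mathrm{KL}(\hat p,P_x)\big).
$$

If $\|\hat p-P_x\|_1\le\varepsilon/2$, then $q_{x,n}$ is bounded below by a positive constant. For large $n$ this follows from Chebyshev's inequality, and for small $n$ there are finitely many cases. Otherwise $\mathrm{KL}(\hat p,P_x)\ge\varepsilon^2/8$ by Pinsker's inequality.

There are at most $(n+1)^S$ values of $\hat p$, and each has probability at most $\exp(-n\,\mathrm{KL}(\hat p,P_x))$. Choose $\gamma\in(1,2)$ with $\gamma(1-\eta)<1$. Then
$$
\mathbb E\sup_nq_{x,n}^{-\gamma}\lesssim1+\sum_{n\ge1}n^{3S}\exp\big(-(1-\gamma(1-\eta))\,n\varepsilon^2/8\big)<\infty.\qquad∎
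$$

**Lemma 5 (Time spent exploring).** With probability $1-O(T^{-2})$, the following hold:

- exploring epochs contain $O(\log T)$ steps before $T$;
- every epoch with $t^\circ\le t_e<T$ is regular or exploring;
- under a short rule, $t^\circ\lesssim(\log T/q)^{1/(1-\alpha)}$.

Under a geometric rule, with probability $1-o(1)$, both $e^\circ$ and the number of irregular epochs starting before $T$ are $O(\log\log T)/q$.

*Proof.* Let $H=\lceil2T_M\rceil+1$. A *trial* is a time $t_e+jH<T$, with $j\ge0$, that lies in an exploring epoch $e$ and satisfies $(j+1)H\le L_e$. The trial succeeds if, during the next $H$ steps and within epoch $e$, a scarce pair is played or a doubling occurs. Each trial is resolved before the next begins.

By Markov's inequality, $\pi_e$ visits any prescribed state during these steps with probability at least $1/2$. The cap cannot interrupt the trial, and an interruption by doubling counts as a success. So each trial succeeds with conditional probability at least $\varepsilon/2$.

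Each pair is played at most $2n_T$ times in epochs where it is scarce, and there are $O(\log T)$ doublings. Thus there are $O(\log T)$ successes. By (T), there are $O(\log T)$ trials with probability $1-O(T^{-2})$. An exploring epoch with $L_e\ge H$ has at most $2H$ steps before $T$ per trial. Lemma 3(3) handles the other exploring epochs. This proves the first claim.

Now assume (7), and consider an accurate draw made before $T$. If its epoch is irregular, the pair supplied by Lemma 1 is scarce, so the epoch is exploring. If its epoch is regular and some pair of $B$ is scarce, it is again exploring. Once no pair of $B$ is scarce, all draws before $T$ are accurate. This proves the second claim. It also shows that every accurate draw before epoch $e^\circ$ starts an exploring epoch.

Conditionally on the stacks and the past, each draw is accurate with probability at least $q$. Apply (T) conditionally on the stacks, with $m=O(\log T)$ and $\omega=2\log T$. This gives $e^\circ\lesssim\log T/q$, and Lemma 3(5) yields the third claim.

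Under a geometric rule, an exploring epoch completed by time $T$ has length $O(\log T)$. It either doubles a count of size $O(\log T)$, or ends at the cap with $t_e=O(\log T)$. There are $O(\log\log T)$ epochs of each kind, and at most one unfinished epoch. Now apply (T) with $m=O(\log\log T)$ and $\omega=\log\log T$. ∎

**Lemma 6 (Late epochs are regular).** Under a geometric rule, $\rho_e=\mathbb P(e\text{ is irregular}\mid\mathcal F_{t_e})\to0$ almost surely.

*Proof.* By Lemmas 3(1) and 5, $\mathbb P(t^\circ<T)\to1$. Since $n_T\to\infty$, every pair of $B$ is almost surely played infinitely often. The posterior at $t_e$ therefore converges weakly, almost surely, to a product measure $\Pi$. Its factor at $x$ is the point mass at $P_x$ if $x$ is played infinitely often, and a Dirichlet law otherwise.

Among kernels with $\max_{x\in B}\|Q_x-P_x\|_1<\varepsilon$, let $O_+$ be the open set where $\Delta_Q(x)>0$ for all $x\notin B$. Let $O_-$ be the open set where some $\Delta_Q(x)<0$. On $O_+$, $d_Q$ is the unique optimum. On $O_-$ it is not optimal, because it is nondegenerate.

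If $Q=P$ on $B$, then $\Delta_Q(x)=\Delta(x)-(Q_x-P_x)v$. For $x\notin B$, this affine function of $Q_x$ is positive at $P_x$, so its zero set is $\Pi$-null. Hence $\Pi(O_+)+\Pi(O_-)=1$, and the portmanteau theorem gives $\rho_e\to\Pi(O_-)$.

By the martingale strong law, the fraction of irregular epochs also converges to $\Pi(O_-)$. At least order $\log T$ epochs start before $T$, by Lemma 3(1). Lemma 5 then forces this limit to be zero. ∎

The last lemma is a version of the principle of conditioning [Jakubowski, 1986].

**Lemma 7.** For each $T$, let $(D_j)$ be a finite real sequence adapted to $(\mathcal A_j)$, and put $\varphi_j=\mathbb E[\exp(iD_j)\mid\mathcal A_{j-1}]$. Let $V$ be $\mathcal A_0$-measurable with $0\le V\le\bar V$, where $\bar V$ is a constant. If $\prod_j\varphi_j-\exp(-V/2)\to0$ in probability, then
$$\mathbb E\exp\Big(i\sum_jD_j\Big)-\mathbb E\exp(-V/2)\to0.$$

*Proof.* Replace $D_j$ by zero from the first index at which $|\varphi_1\cdots\varphi_j|<\frac12\exp(-\bar V/2)$. This change is predictable and occurs with probability tending to zero. Afterwards, $\Lambda=\prod_j\exp(iD_j)/\varphi_j$ is uniformly bounded, and $\mathbb E[\Lambda\mid\mathcal A_0]=1$. The difference in question equals $\mathbb E[\Lambda(\prod_j\varphi_j-\exp(-V/2))]$, which tends to zero. ∎

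### A.3 Proof of Results from the Main Text

**Genericity of Assumption 2.** For almost every $r$ the optimum is a unique vertex, and every vertex has $|B|\le S+|I|$. By Assumption 1, $B$ contains a pair for each state, and the flow and normalization equations restricted to $B$ have rank $S$. The stationary vectors supported in $B$ thus form a set of dimension $|B|-S$. If $|B|-S<|I|$, then $(C_k)_{k\in I}$ lies in a linear image of this set, which is Lebesgue-null. There are finitely many choices of $B$ and $I$. ∎

**Proof of Lemma 1.** Add slack variables and delete one redundant flow equation, leaving $S+K$ equations. The vertex $d^*$ has $|B|+K-|I|=S+K$ positive variables, so their columns form an invertible matrix. This matrix involves only the rows $P_x$ with $x\in B$. It stays invertible for accurate $Q$ when $\varepsilon$ is small. The corresponding basic solution $d_Q$ is Lipschitz in these rows, and its basic variables stay bounded away from zero.

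Suppose the last claim fails along a sequence $\varepsilon_n\to0$. Then there are $\varepsilon_n$-accurate kernels $Q_n$ and optimal vertices $d_n\ne d_{Q_n}$ such that
$$d_n(x)\|Q_{n,x}-P_x\|_1\le2\varepsilon_n\quad\text{for all }x.$$
Every limit point of $(d_n)$ is therefore feasible for $\mathrm{LP}(P)$. Its reward is at least $\lim_n d_{Q_n}\cdot r=\lambda^*$, so $d_n\to d^*$. For large $n$, all $S+K$ basic variables of $d^*$ are positive at $d_n$. A vertex has at most $S+K$ positive variables, so $d_n=d_{Q_n}$, a contradiction. ∎

**Proof of Lemma 2.** Put $b=\beta_0(t^\circ+\log T)$, where $\beta_0\ge1$ is a large constant. Since $q>0$ almost surely, Lemmas 3(1) and 5 give $b/T^\delta\to0$ in probability. For a short rule with $\alpha\le1/2$, Lemmas 4 and 5 give
$$
\mathbb Et^\circ\lesssim1+\mathbb E\min\big\{T,(\log T/q)^2\big\}\lesssim T^{1-\gamma/2}(\log T)^\gamma .
$$
As $\gamma>1$, this proves the bound on $\mathbb Eb$.

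Let $\mathcal G_T$ be the event on which (7), the first two claims of Lemma 5, and the two Azuma–Hoeffding bounds below all hold. We work on this event.

*Step 1: visit counts.* Apply (5) to indicators of pairs. By the Azuma–Hoeffding inequality, the martingale terms are $O(\sqrt{t\log T})$ for all $t\le T$. Irregular epochs contain $O(t^\circ+\log T)$ steps before $T$. By the choice of $\varepsilon$, for $x\in B$,
$$
N_t(x)\ge td_{\min}/2-O\big(t^\circ+\log T+\sqrt{t\log T}\big).
$$
If $\beta_0$ is large, this is at least $td_{\min}/4$ for $b\le t\le T$.

Call an epoch *settled* if it is regular and $b\le t_e<T$. By Lemmas 3(1) and 5, only $O(b)$ steps before $T$ lie outside settled epochs. Put $\delta_e=\sqrt{\log T/t_e}$. In a settled epoch $\mathcal H_e$ holds, so (7) and Lemma 1 give
$$
\max_{x\in B}\|\tilde P_{e,x}-P_x\|+\|\tilde d_e-d^*\|+\|\pi_e-\pi^*\|+\|\mu_e-\mu^*\|+\|\bar G_e\|\lesssim\delta_e.\tag{8}
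$$
Since $\tau(u)\gtrsim u$, summing (8) bounds the policy term in (3). A second application of (5) bounds $N_t-td^*$. Settled epochs play only pairs of $B$, which gives the remaining bound in (3).

*Step 2: the drift of a settled epoch.* The vector $\tilde d_e$ is stationary for $\tilde P_e$ and satisfies $\tilde d_e\cdot c=C$. The definition of $G$ therefore gives
$$
\sum_x\tilde d_e(x)G(x)=-\sum_{x\in B}\tilde d_e(x)(\tilde P_{e,x}-P_x)h .
$$
The left side is the average of $\bar G_e$ under the state marginal of $\tilde d_e$. Using (8) on both sides,
$$
\mu_e\bar G_e=-\xi_e-\sum_{x\in B}d^*(x)(\bar P_{e,x}-P_x)h+O(\delta_e^2).
$$
For $t=t_e$ and $x\in B$, we have
$$
\bar P_{e,x}-P_x=\frac{Z_t^x+O(1)}{N_t(x)+S},\qquad\frac{d^*(x)}{N_t(x)+S}=\frac1t+O\Big(\frac{b+\sqrt{t\log T}}{t^2}\Big).
$$
By (7) and $t\ge b\ge\log T$, it follows that $d^*(x)(\bar P_{e,x}-P_x)=Z^x_t/t+O(b/t)$. For $x\notin B$, (3) gives $Z^x_t=O(b)$. Summing over $x$,
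$$
\mu_e\bar G_e=-\frac{W_{t_e}}{t_e}-\xi_e+O\Big(\frac b{t_e}\Big).\tag{9}
$$

*Step 3: averaging within epochs.* Let $P^{\pi_e}$ be the state transition matrix of $\pi_e$. Let $\psi_e(s)$ be the expected sum of $\bar G_e-\mu_e\bar G_e$ along this chain, started at $s$, until it hits a fixed state. Then
$$\psi_e-P^{\pi_e}\psi_e=\bar G_e-\mu_e\bar G_e,\qquad \|\psi_e\|_\infty\le2T_M\|\bar G_e\|_\infty.$$
For $t_e\le t\le t_{e+1}$,
$$
\sum_{u=t_e}^{t-1}\big(\bar G_e(s_u)-\mu_e\bar G_e\big)=\psi_e(s_{t_e})-\psi_e(s_t)+\sum_{u=t_e}^{t-1}\big(\psi_e(s_{u+1})-P^{\pi_e}\psi_e(s_u)\big).
$$
Since $t_e\ge e$, the boundary terms of settled epochs sum to $O(\sqrt{m_T\log T})$.

In the last sum, retain the increments at times $u\ge1$ for which $\|\psi_{e(u)}\|_\infty\le\beta_1\sqrt{\log T/u}$. Choose the constant $\beta_1$ large enough to retain all settled steps. This selection is predictable, so the retained increments form a martingale. By the Azuma–Hoeffding inequality it is $O(\log^{3/2}T)$ up to time $T$, with probability $1-O(T^{-2})$. It differs from the sum over settled steps by $O(b)$ bounded terms.

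Insert these bounds and (9) into (5) with $f=c$. The errors in (9) sum to $O(b\log T)$. Each unsettled step contributes $O(1)$ to the drift in (5) and to the sum in (2). This proves (4). ∎

**Proof of Theorem 1.** Lemma 2 gives $\max_{t\le T}\|X_t-Y_t\|=o_{\mathbb P}(\sqrt T)$, so we study $Y$.

*The martingales.* The increments of $U$ and $Z$ are bounded and conditionally uncorrelated. Put $\Gamma=\sum_xd^*(x)(\operatorname{diag}P_x-P_x^\top P_x)$. By (3), uniformly in $t\le T$, their predictable covariations satisfy
$$
\langle U\rangle_t=t\Sigma^{\rm a}+o_{\mathbb P}(T),\qquad\langle Z\rangle_t=t\Gamma+o_{\mathbb P}(T),\qquad\langle U,Z\rangle_t=0.\tag{10}
$$
For martingales with bounded increments, such convergence of the covariations implies convergence to Brownian motion [Ethier and Kurtz, 1986, Theorem 7.1.4]. Thus $(U,Z)_{\lfloor T\cdot\rfloor}/\sqrt T\Rightarrow(\mathsf U,\mathsf Z)$, a pair of independent Brownian motions with covariances $\Sigma^{\rm a}$ and $\Gamma$. By Doob's inequality and $\tau(u)\gtrsim u$,
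$$
\big\|W_{\tau(u)}/\tau(u)\big\|_{L^2}\lesssim u^{-1/2}.\tag{11}
$$
Everything so far holds under every rule.

*The draws.* Put $\Xi=\sum_{e\ge1:\,t_e<T}L_e^2\|\xi_e\|^2$. By (6) and Lemma 3(5),
$$\mathbb E\Xi\lesssim\mathbb E\sum_{e\ge1:\,t_e<T}L_et_e^{\alpha-1}\lesssim T^\alpha\log T.$$
Indeed, epochs completed at the cap by time $T$ contribute $O(\sum_{u\le T}u^{\alpha-1})$, and each of the other $O(\log T)$ epochs contributes $O(T^\alpha)$.

The sum $\sum_{u=1}^{t-1}\xi_{e(u)}$ differs from the martingale $\sum_{e\ge1:\,t_e<t}L_e\xi_e$ by $O(\log T)$ terms, each of norm at most $\sqrt\Xi$. Doob's inequality gives
$$
\mathbb E\max_{t\le T}\Big\|\sum_{u=1}^{t-1}\xi_{e(u)}\Big\|\lesssim T^{\alpha/2}\log^{3/2}T=o(\sqrt T).\tag{12}
$$

*The limit.* Fix $\eta>0$. By (11), the terms $W_{\tau(u)}/\tau(u)$ with $u\le\eta T$ have total expected norm $O(\sqrt{\eta T})$. For the other terms, $u-\tau(u)=o(T)$ and the continuous mapping theorem applies. Letting $\eta\downarrow0$, we obtain, jointly with the convergence of $Z$,
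$$
Y_{\lfloor T\cdot\rfloor}/\sqrt T\ \Rightarrow\ \mathsf X:=\mathsf U+\hat{\mathsf Z}h,\qquad\hat{\mathsf Z}_z=\mathsf Z_z-\int_0^z\frac{\mathsf Z_s}s\,ds .
$$
For $z'\ge z$,
$$\operatorname{Cov}(\hat{\mathsf Z}_z,\mathsf Z_{z'})=(z-z)\Gamma=0,\qquad \operatorname{Cov}(\hat{\mathsf Z}_z)=(z-2z+2z)\Gamma=z\Gamma.$$
The increments of $\hat{\mathsf Z}$ after time $z$ are linear in $(\mathsf Z_{z'})_{z'\ge z}$. Hence the Gaussian process $\hat{\mathsf Z}$ is a Brownian motion with covariance $\Gamma$, and its path on $[0,1]$ is independent of $\mathsf Z_1$. So $\mathsf X$ is a Brownian motion with covariance $\Sigma$, independent of $\mathsf Z_1$.

Summing (1) along the trajectory and using (3), on $\mathcal G_T$ we have
$$
R(T)=-y^\top X_T-Z_Tv+O(b).\tag{13}
$$
Since $\mathsf Z_1v$ has variance $\sigma^2$, the joint limit follows. For $k\notin I$, (3) gives
$$
R^k(T)\le\Big(O\big(b+\sqrt{T\log T}\big)-T(C_k-d^*\!\cdot c^k)\Big)_+ ,\tag{14}
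$$
which vanishes with probability tending to one. This proves (a).

*Expectations.* Let $\alpha\le1/2$. The quantities $X_T,Y_T,R(T),R^k(T)$ are always $O(T)$, so the complement of $\mathcal G_T$ is negligible. Lemma 2 and (12) show that $X_T$ differs by $o(\sqrt T)$ in $L^1$ from
$$U_T+W_T-\sum_{u=1}^{T-1}W_{\tau(u)}/\tau(u).$$
This variable is $O(\sqrt T)$ in $L^2$, by (11). Hence $X_T/\sqrt T$ is uniformly integrable. The limits in (b) now follow from (a), (13), (14) and $\mathbb Eb=o(\sqrt T)$.

It remains to show $\Sigma_{kk}\le T_M$. Take $x=(s,a)\sim d^*$ and $s'\sim P_x$, and put $\bar c=c^k(x)-C_k$. We have $\mathbb E[\bar c+h_k(s')\mid s]=h_k(s)$, and $s'$ has the same law as $s$. Therefore
$$
\Sigma_{kk}=\mathbb E\big(\bar c+h_k(s')-h_k(s)\big)^2=\mathbb E\bar c^2+2\,\mathbb E[\bar c\,h_k(s')].
$$
A difference of two values of $h_k$ is the expected sum of $\bar c$ up to a hitting time, so $h_k$ has span at most $T_M$. Center it so that $|h_k|\le T_M/2$. Since $\mathbb E\bar c^2\le1/4$, we get $\Sigma_{kk}\le1/4+T_M/2\le T_M$. ∎

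**Proof of Theorem 2.** By Lemma 2 it suffices to treat $Y_T$. Fix $M\ge3$. We let $T\to\infty$ first and $M\to\infty$ afterwards. Let $e_0$ be the first epoch with $t_{e_0}\ge T/M$, so that $t_{e_0}\le2T/M+SA$. Define
$$
u_j=(1+\theta)^jt_{e_0},\qquad l_j=\min(u_{j+1},T)-\min(u_j,T)\quad(j\in\mathbb Z),\qquad J=\lceil\log_{1+\theta}M\rceil+1 .
$$
These quantities are $\mathcal F_{u_0}$-measurable. Time indices are rounded down where necessary.

*Step 1: the last epochs.* By Lemma 6 and bounded convergence, the epochs $e_0,\dots,e_0+J$ are all regular with probability tending to one. A regular epoch plays only pairs of $B$. Apply (3) with a constant multiple of $T$ as the horizon. If one of these epochs ends by doubling, then $t_{e+1}=2t_e+o_{\mathbb P}(T)$. For $\theta<1$ the cap is reached first. In both cases, $t_{e_0+j}=u_j+o_{\mathbb P}(T)$.

The rescaled $W$ has a continuous limit, and $\xi_{e_0+j}=O_{\mathbb P}(T^{-1/2})$ by (6). Therefore
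$$
Y_T=D+Y_{u_0}-W_{u_0}\sum_{j=0}^J\frac{l_j}{u_j}+o_{\mathbb P}(\sqrt T),\tag{15}
$$
where
$$
D=(U_T-U_{u_0})+(W_T-W_{u_0})-\sum_{j=0}^Jl_j\Big(\frac{W_{u_j}-W_{u_0}}{u_j}+\xi_{e_0+j}\Big).
$$

*Step 2: the early epochs.* We show that, for every $\delta>0$,
$$
\lim_{M\to\infty}\limsup_{T\to\infty}\mathbb P\big(\|Y_T-D\|>\delta\sqrt T\big)=0.\tag{16}
$$
In the second and third terms of (15), the parts involving $U$ and $W$ have expected norm $O(J\sqrt{T/M})$, by Doob's inequality and (11). The remaining part is $\sum_{1\le e<e_0}\ell_e\xi_e$.

By Lemma 6, the epochs with $\rho_e>1/2$ contribute at most an almost surely finite amount that does not depend on $T$. For the others, (6) and Lemma 3(1) give
$$
\mathbb E\big[\ell_e\|\xi_e\|\mid\mathcal F_{t_e}\big]\lesssim\sqrt{t_e}\,\mathbf 1_{\mathcal H_e}\,\mathbb P(e\text{ is regular}\mid\mathcal F_{t_e}).
$$
On $\mathcal H_e$, a regular epoch has $\ell_e\ge\min(\theta,d_{\min}/4)\,t_e$. The start times of such epochs grow geometrically. The square roots of those below $T/M$ therefore sum to $O(\sqrt{T/M})$. Markov's inequality proves (16).

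*Step 3: the characteristic function of $D$.* Fix $w\in\mathbb R^I$. In chronological order, the summands of $D$ are the terms $-l_j\xi_{e_0+j}$ and the increments
$$(U_{u+1}-U_u)+\kappa_u(W_{u+1}-W_u),\qquad \kappa_u=1-\sum_{j\ge0:\,\lfloor u_j\rfloor>u}\frac{l_j}{u_j},\qquad u_0\le u<T.$$
The sequence $\kappa$ is $\mathcal F_{u_0}$-measurable, is bounded for fixed $M$, and has at most $J+1$ jumps. By Taylor expansion and (10), the product of the conditional characteristic functions of these increments, at $w/\sqrt T$, is
$$
\exp\Big(-\frac1{2T}\sum_{u=u_0}^{T-1}w^\top(\Sigma^{\rm a}+\kappa_u^2\Sigma^{\rm p})w\Big)+o_{\mathbb P}(1).
$$

For the draws, take $e=e_0+j$ and $x\in B$. Let $s^{(1)},\dots,s^{(n)}$ list the observed successors of $x$ together with one copy of each state. If $E_1,\dots,E_n$ are independent standard exponential variables, then conditionally on $\mathcal F_{t_e}$,
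$$
(\tilde P_{e,x}-\bar P_{e,x})h\ \overset d=\ \frac{\sum_i(E_i-1)\big(h(s^{(i)})-\bar P_{e,x}h\big)}{\sum_iE_i}.
$$
The coefficients are bounded, their empirical covariance tends to $\operatorname{Cov}_{P_x}h$, and $n/t_e\to d^*(x)$ in probability. The rows are conditionally independent. By the Lindeberg and Slutsky theorems, the conditional law of $\sqrt{t_e}\,\xi_e$ converges in probability to $\mathcal N(0,\Sigma^{\rm p})$.

Lemma 7 therefore applies to $w^\top D/\sqrt T$, with $\mathcal A_0=\mathcal F_{u_0}$ and
$$
V=\frac{T-u_0}T\,w^\top\Sigma^{\rm a}w+\frac1T\Big(\sum_{u=u_0}^{T-1}\kappa_u^2+\sum_{j\ge0}\frac{l_j^2}{u_j}\Big)w^\top\Sigma^{\rm p}w .
$$

*Step 4: the variance.* For a standard scalar Brownian motion $\mathsf B$, put
$$\mathsf H_j=\mathsf B_{u_j+l_j}-(1+l_j/u_j)\mathsf B_{u_j}.$$
This variable has variance $l_j+l_j^2/u_j$ and is uncorrelated with $\mathsf B_t$ for all $t\ge u_j+l_j$. Hence the $\mathsf H_j$ are independent. In $\sum_{j\ge0}\mathsf H_j$, the Brownian increment at time $u\in[u_0,T)$ has coefficient $\kappa_u$, up to rounding, and $\mathsf B_{u_0}$ has coefficient $-\sum_{j\ge0}l_j/u_j$. Comparing variances gives
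$$
\sum_{u=u_0}^{T-1}\kappa_u^2=\sum_{j\ge0}\Big(l_j+\frac{l_j^2}{u_j}\Big)+O(J^2T/M)+o(T).
$$

Choose $n$ with $u_n\le T<u_{n+1}$, and put $\phi=T/u_n$. Then
$$\sum_{j\in\mathbb Z}l_j=T,\qquad\sum_{j\in\mathbb Z}\frac{l_j^2}{u_j}=u_n\big(\theta+(\phi-1)^2\big).$$
The indices $j<0$ contribute $O(T/M)$ to these sums. Since $1+2(\theta+(\phi-1)^2)/\phi=\Phi_\theta(\phi)$, we obtain
$$
V=w^\top\big(\Sigma^{\rm a}+\Phi_\theta(\phi)\Sigma^{\rm p}\big)w+O(\|w\|^2J^2/M)+o(1).
$$

By Step 1, $\Phi_\theta(\phi)-F_T\to0$ in probability. An epoch boundary close to $T$ causes no difficulty, because $\Phi_\theta(1)=\Phi_\theta(1+\theta)$. Using (16) and letting $M\to\infty$, we conclude that
$$
\mathbb E\exp\big(iw^\top X_T/\sqrt T\big)-\mathbb E\exp\big(-\tfrac12w^\top(\Sigma^{\rm a}+F_T\Sigma^{\rm p})w\big)\to0 .
$$
The variables $F_T$ are bounded, so every subsequence has a further subsequence along which they converge in law. Lévy's continuity theorem gives the claim along that subsequence, and hence along the full sequence.

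Finally, $1\le T/\tau(T)\le1+\theta+o(1)$. On $[1,1+\theta]$, the convex function $\Phi_\theta$ has minimum $4\sqrt{1+\theta}-3$ and maximum $1+2\theta$. ∎

**Proof of Theorem 3.** Let $\tilde p$ be the sampled probability that $x^\circ$ leads to state $1$. Every stationary vector of the sampled model has $d(x^\circ)(1+\tilde p)\le1$. So the program is infeasible when $\tilde p>p$, whatever the other rows are. The fallback then plays risky in both states, since this is the only way to earn average reward $1$. Thus $x^\circ$ is not played in that epoch.

Let $\mathbb P'$ be the law of the process when $x^\circ$ always leads to state $1$ and the other rows are unchanged. Under $\mathbb P'$, a draw made when $x^\circ$ has count $n$ has $\tilde p\sim\mathrm{Beta}(n+1,1)$. It gives a feasible program with probability at most $p^n$.

Fix a large $n_0$. Let $N^\circ$ be the count of $x^\circ$ at the first epoch start at which that count is at least $n_0$. Set $N^\circ=n_0$ if there is no such epoch. By the doubling criterion, $n_0\le N^\circ\le2n_0$. So some $n\in[n_0,2n_0]$ has $\mathbb P'(N^\circ=n)\ge1/(n+1)$.

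Take the largest $T$ with $m_Tp^n\le1/2$. Since $m_{T+1}\le2m_T$ for large $T$, we have $p^{-n}\le4m_T$ and $n\lesssim\log m_T$. A union bound over the subsequent draws before time $T$ gives
$$\mathbb P'\big(N_T(x^\circ)\le n\big)\ge\frac1{2n+2}.$$
On this event, the likelihood ratio of the true law to $\mathbb P'$ is $2^{-N_T(x^\circ)}\ge2^{-n}$. On the same event, $R^1(T)\ge T-n-TC_1\ge T/4$. With $\nu=\log2/\log(1/p)$, it follows that
$$
\mathbb ER^1(T)\ge\frac T4\cdot\frac{2^{-n}}{2n+2}\gtrsim\frac{T}{m_T^{\nu}\log m_T}.
$$
Choose $p$ so close to $1/2$ that $\nu<1+\delta$. Substituting the value of $m_T$ gives both bounds. As $n_0\to\infty$, the selected horizons $T$ tend to infinity. ∎
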